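# Optimal Gate and Entanglement Placement for Complete Fourier Series in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit with one Pauli encoding layer on $N$ qubits outputs a Fourier series of degree at most $N$. Oh et al. (2026) gave a gate placement that makes each frequency up to one more than the degree of the measured qubit reachable on its own. We give a placement that prescribes all Fourier coefficients together, on any connected interaction graph and without additional qubits. It uses $O(N)$ $CZ$ gates in $O(r+\log N)$ entangling rounds, where $r$ is the largest distance from the measured qubit. By changing only single-qubit gates, it outputs $\lambda g$ exactly for every real trigonometric polynomial $g$ of degree at most $D\le N$ with $|g|\le1$. The scale satisfies $\lambda\ge1-D/(N+1)$, and $\lambda=\Omega(1/\log N)$ even at $D=N$. At full degree, the gate count has optimal order on every graph, and the number of rounds has optimal order on bounded-degree graphs and on stars. For the star circuit of Oh et al., we show that the best scale valid for all targets is $2^{-\Theta(N)}$.

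## 1 Introduction

The encoder of a parameterized quantum circuit (PQC) decides which frequencies its output may contain (Schuld et al., 2021). The remaining gates decide the coefficients. Oh et al. (2026) turned this observation into a design rule. They put one Ising entangler between local rotations on each side of the encoder and measure a qubit $n$. Their Corollary 1 and its sharper form state that every frequency $\omega\le\deg(n)+1$ then has a nonzero coefficient for almost all parameters, and that each single $\cos(\omega x)$ can be output with amplitude one.

Two questions remain. The first concerns connectivity. On a device of degree three the rule stops at $\omega=4$, and further entangling rounds are outside its analysis. The second concerns the target. A regression task asks for many coefficients at once, with prescribed phases and relative sizes. Their common scale also matters, because recovering $g$ from an output $\lambda g$ multiplies the number of shots by about $\lambda^{-2}$. How many gates and rounds does a given device need to output an arbitrary bounded Fourier series at a usable scale, and where should they go?

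This paper makes three contributions.

**(i) A placement for all coefficients on every connected graph.** A fixed layout of $O(N)$ $CZ$ gates in $O(r+\log N)$ rounds outputs every bounded Fourier series of degree $D\le N$ exactly, at the scale
$$
\lambda_{N,D}=\max\Bigl\{1-\frac{D}{N+1},\ \frac1{64\Lambda}\Bigr\},\qquad \Lambda=1+\ln\frac{N+1}{N+1-D}\tag{1}
$$
(Theorem 1). Its main component implements any diagonal unitary on $\log_2N+O(1)$ qubits, on any $N$-vertex tree, within the same two bounds.

**(ii) Matching lower bounds.** Making the top coefficient nonzero already requires $N-1$ two-qubit gates and $r$ rounds. On bounded-degree graphs, prescribing the entire series therefore costs only a constant factor more than reaching that one coefficient. On the star, where $r=1$, we prove that $\Omega(\log N)$ rounds are necessary.

**(iii) The limit of the one-round rule.** The star circuit of Oh et al. represents every target at scale $2^{-N}$. It represents an explicit average of 17 cosines only at scale $2^{-\Omega(N)}$. The gain in (i) is thus exponential on the star itself.

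## 2 Prior Work

**Fourier Analyses and Placement Rules.** The universality argument of Schuld et al. (2021) and the parallel layouts of Casas and Cervera-Lierta (2023) use unrestricted trainable unitaries. Mhiri et al. (2024) bound coefficient variances for random circuits. Sulimov and Lehmann (2026) determine amplitude ceilings when the encoder acts on a product state. The closest work is Oh et al. (2026), whose encoder, readout and Ising entanglers we keep.

**Quantum Signal Processing.** One qubit can output any real trigonometric polynomial of degree $D$ bounded by one if it uses $D$ successive encodings (Yu et al., 2022; Wang et al., 2023). Martyn et al. (2024) distribute a polynomial over $k$ threads by factoring it, at a sampling cost exponential in $k$. Proposition 1 borrows their factorization idea. Alase (2025) implements degree-$d$ Laurent polynomials exactly, at constant scale, using an index register of size $4d$, a Fourier transform and a table of function values. Proposition 3 uses the same mechanism, with index states that allow the degree to equal the number of encoding gates. Those states use the series $(1-z)^{-1/2}$, which goes back to Landau (1913).

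**Synthesis Under Connectivity Constraints.** Diagonal unitaries are commonly built from parities (Welch et al., 2014), and this parallelizes optimally under all-to-all connectivity (Sun et al., 2023). Yuan et al. (2022) obtain optimal size on every connected graph. Their depth bounds treat grids, complete trees and expanders, and exceed the radius by polylogarithmic factors on the complete binary tree. Together with Alase's circuit, their size bound suggests linear-size PQCs when $D$ is a small fraction of $N$. It gives neither our round bound on general graphs nor the full degree $D=N$, at which no qubit is free during encoding.

## 3 Circuit Design for Complete Fourier Series

**Background.** Let $\mathcal G$ be a connected interaction graph on $N\ge3$ qubits. Let $n$ be the measured qubit and $r$ the largest graph distance from $n$. The model is
$$
U(x)=W_LS(x)W_R,\qquad f(x)=\langle0^N|U(x)^\dagger Z_nU(x)|0^N\rangle=\sum_{|\omega|\le N}c_\omega e^{i\omega x},
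$$
where $S(x)$ applies a Pauli rotation by $x$ to every qubit. After absorbing local basis changes into $W_L,W_R$ and dropping a global phase, we may take
$$
S(x)|y\rangle=e^{i|y|x}|y\rangle,
$$
where $|y|$ is the Hamming weight of $y\in\{0,1\}^N$.

A *round* is a layer of single-qubit gates followed by an Ising entangler $\exp(-\frac i2\sum\gamma_{ab}Z_aZ_b)$ on edges of $\mathcal G$. Each of $W_L,W_R$ consists of rounds and a last local layer. Every nonzero coupling counts as one two-qubit gate. An arbitrary gate on one edge costs $O(1)$ rounds and gates. A family of controlled-phase gates costs one round. So does a family of CNOT gates in which no qubit is both a control and a target.

Write $\mathcal T_D$ for the real trigonometric polynomials $g=\sum_{|\omega|\le D}\hat g(\omega)e^{i\omega x}$ with $\|g\|_\infty\le1$. No implied constant depends on the graph or the target. Proofs are in Appendix A.

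**Few Rounds on a Star.** To reach every frequency, the rule of Oh et al. uses the star centered at $n$, with one round on each side of the encoder. This circuit can represent every target, but in the worst case only at an exponentially small scale.

> **Proposition 1 (One Round on Each Side).** On the star centered at $n$, with trainable couplings and one round in each of $W_L$ and $W_R$, the circuit can output $2^{-N}g$ for every $g\in\mathcal T_N$.

> **Proposition 2 (Rounds Versus Scale).** Let $\mathcal G$ be a star and let the circuit have at most $R$ rounds in total. Put $K=4^R$ and $J=K+1$, assume $N\ge4J$, and set
> $$p=\Bigl\lfloor \frac N{4J}\Bigr\rfloor,\qquad g(x)=\frac1J\sum_{j=1}^J\cos(4pjx)\in\mathcal T_N.$$
> If $\|f-\lambda g\|_\infty\le\lambda/(4J)$, then $\lambda\le4KN\exp(-cN/K^6)$ for an absolute constant $c>0$.

Taking $R=2$ gives contribution (iii). Taking $R\le\frac1{24}\log_2N$ gives $\lambda\le e^{-\Omega(\sqrt N)}$. Hence any inverse-polynomial scale on the star needs $\Omega(\log N)$ rounds.

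**Fourier Series on an Index Register.** To do better, we first ignore the graph. Let $m=\lfloor\log_2N\rfloor$ and $Q=2^{m+2}>2N$. The *index register* has $m+2$ qubits, and $F$ denotes its quantum Fourier transform. For a trigonometric polynomial $h$ and a vector $b\in\mathbb R^{N+1}$, put
$$
C_h=F\,\mathrm{diag}\bigl(h(2\pi l/Q)\bigr)_{0\le l<Q}\,F^\dagger,\qquad |b(x)\rangle=\sum_{k=0}^Nb_ke^{ikx}|k\rangle .
$$

> **Proposition 3 (Exact Synthesis).** For $1\le D\le N$ there is a unit vector $b$ with the following property. For every $g\in\mathcal T_D$,
> $$\operatorname{Re}\langle b(x)|A|b(x)\rangle=\lambda_{N,D}\,g(x),$$
> where $A$ is a convex combination of at most two operators $\Delta C_h\Delta'$, with $\Delta,\Delta'$ diagonal contractions and $\|h\|_\infty\le1$.

**Multi-Round Entanglement Design.** The index register must exchange about $\log N$ bits with qubits as far away as $r$. Sending them one at a time would cost about $r\log N$ rounds, so we overlap the transmissions.

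Fix disjoint layers of qubits indexed by consecutive integers. A *sweep* is a circuit whose steps run in increasing order of the index, where step $i$ has $O(1)$ rounds and acts only on layers $i-2,i-1,i$.

**Lemma 1 (Pipelining).** A sequence of $T$ sweeps through $L$ layers can be executed in $O(L+T)$ rounds with the same two-qubit gates.

The difficulty is to express everything in sweeps. Each vertex has only one qubit, and on a tree with branches of different lengths a transmitted bit cannot readily be erased before the next one arrives. In part (b) below we let the bits accumulate. The accumulated values are a triangular transform of the transmitted ones, so they still span the functions we need.

> **Proposition 4 (Placement Primitives).** Fix an integer constant $C_0\ge2$ and let $N$ be sufficiently large. There is a set of at least $C_0m$ *logical qubits* for which each of the following takes $O(N)$ two-qubit gates on a fixed spanning tree and $O(r+\log N)$ rounds.
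>
> (a) Any circuit of $O(m)$ one- and two-qubit gates on the logical qubits, regardless of adjacency.
>
> (b) Any diagonal unitary on $m+O(1)$ logical qubits, with all other qubits starting and ending in $|0\rangle$. The gate positions do not depend on its entries.
>
> (c) The Fourier transform on $m+2$ logical qubits.
>
> (d) A circuit $E$ that maps $|k\rangle$ on the index register, with all other qubits in $|0\rangle$, to a computational basis state of Hamming weight $k$, for every $0\le k\le N$.

These primitives give three stages.

1. **Distribute.** $W_R$ prepares $|b(0)\rangle$ and applies $E$.
2. **Collect.** After the encoder, $W_L$ applies $E^\dagger$, which leaves $|b(x)\rangle$ on the index register and frees all other qubits.
3. **Evaluate.** Using the freed qubits, $W_L$ runs a Hadamard test for $A$ and moves its result to $n$.

> **Theorem 1 (Placement for a Complete Fourier Series).** For every connected $\mathcal G$, measured qubit $n$ and $1\le D\le N$, there is a layout of $O(N)$ $CZ$ gates in $O(r+\log N)$ rounds with the following property. For every $g\in\mathcal T_D$, some choice of the single-qubit gates gives
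> $$f(x)=\lambda_{N,D}\,g(x)\qquad\text{for all }x.$$

**Corollary 1 (Independent Coefficients).** Take the layout for $D=N$, with general trainable single-qubit rotations. At almost every parameter setting, all $c_\omega$ with $|\omega|\le N$ are nonzero, and the Jacobian of the $2N+1$ real Fourier coefficients has rank $2N+1$.

**Optimality.** The next proposition adapts two standard arguments. The first is the light-cone bound. The second uses triangular truncation (Kwapień and Pełczyński, 1970), and its logarithm is related to the one in Peller's (1982) estimates for power-bounded operators.

> **Proposition 5 (Necessary Resources).** (a) If $c_\omega\ne0$ with $\omega\ge1$, then $W_L$ has at least $\omega-1$ two-qubit gates. Its number of rounds is at least the radius of the smallest ball around $n$ containing $\omega$ vertices.
>
> (b) Suppose that every $\lambda g$ with $g\in\mathcal T_D$ is the output for some unitaries $W_L,W_R$, of any size. Then $\lambda=O(\ln(1+\Lambda)/\Lambda)$.

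At $D=N$, part (a) requires $N-1$ gates and $r$ rounds. If $\mathcal G$ has maximum degree $d$, then $N\le(d+1)^r$. For bounded $d$, Theorem 1 therefore uses $\Theta(r)$ rounds, and also has depth $\Theta(r)$ when gates in a layer must be disjoint. This depth is $\Theta(\sqrt N)$ on a square grid and $\Theta(\log N)$ on a complete binary tree. On the star, Proposition 2 shows that $\Theta(\log N)$ rounds are optimal. By part (b), no number of gates improves the scale (1) by more than a factor $O(\ln(1+\Lambda))$, which is at most $O(\log\log N)$.

**Design procedure.** Given a degree $D$ and a tolerated loss $\varepsilon\in(0,1)$, take the $\max\{3,\lceil D/\varepsilon\rceil\}$ qubits nearest to $n$ and apply Theorem 1 to them. This gives scale at least $1-\varepsilon$ with $O(D/\varepsilon)$ $CZ$ gates. If the device has fewer qubits than this but at least $D$, use all of them, with the scale (1).

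## 4 Conclusion

One encoding layer and a linear number of fixed $CZ$ gates suffice to prescribe an entire Fourier series on any connected device. The scale is constant when a constant fraction of the frequency range is unused, and it loses at most a logarithm at full degree. On bounded-degree graphs the necessary depth is set by the distance from the readout. On stars, a single round reaches every frequency, while combining the frequencies at a usable scale takes logarithmically many rounds.

## A Proofs of Lemmas and Propositions

### A.1 Proof of Proposition 1

Put $z=e^{ix}$ and write $g=\hat g(0)+\operatorname{Re}(zP(z))$, where $P(z)=2\sum_{\omega\ge1}\hat g(\omega)z^{\omega-1}$. Factor
$$
P(z)=\kappa\prod_{k=1}^{N-1}(u_k+v_kz),\qquad \kappa\ge0,\quad |u_k|+|v_k|=1 .
$$
By Jensen's formula, the geometric mean of $|P|$ on the circle is $\kappa\prod_k\max(|u_k|,|v_k|)\ge2^{1-N}\kappa$. It is at most $\|P\|_2\le\sqrt2$. Hence $|\hat g(0)|+\kappa\le2^N$. By prescribing $\cos(\alpha\pm\beta)$, we can find $\alpha,\beta$ with
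$$
\cos\alpha\cos\beta=2^{-N}\hat g(0),\qquad\sin\alpha\sin\beta=2^{-N}\kappa .
$$

Prepare the center in $\cos\frac\alpha2|0\rangle+\sin\frac\alpha2|1\rangle$. Controlled on it, map leaf $k$ from $|0\rangle$ to $\sqrt{|u_k|}|0\rangle+\sqrt{|v_k|}|1\rangle$. After the encoder, and under the same control, apply to leaf $k$ a unitary with first row $(e^{i\arg u_k}\sqrt{|u_k|},\,e^{i\arg v_k}\sqrt{|v_k|})$. Diagonalizing the leaf unitaries shows that each controlled layer is one Ising entangler between local layers. Measuring $\cos\beta\,Z+\sin\beta\,X$ on the center gives
$$
\cos\alpha\cos\beta+\sin\alpha\sin\beta\operatorname{Re}\Bigl(z\prod_k(u_k+v_kz)\Bigr)=2^{-N}g(x).\qquad\square
$$

### A.2 Proof of Proposition 2

**Step 1 (a short sum of products).** Expanding an entangler in the computational basis of the center writes it as a sum of two tensor products of single-qubit contractions. Do this in every round of $U$ and $U^\dagger$. Then $f$ is a sum of at most $K$ terms $P=\prod_{k=1}^N\varphi_k$, where each $\varphi_k$ is a complex trigonometric polynomial of degree at most one and $|\varphi_k|\le1$.

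Let $\varepsilon_k$ be the mean of $1-|\varphi_k|^2$ and put $\mathcal E_0=p^2/(1600N)$. Call $P$ *narrow* if $\sum_k\varepsilon_k\le\mathcal E_0$, and *wide* otherwise.

**Step 2 (narrow terms have concentrated spectra).** Consider one factor $\varphi=\alpha e^{-ix}+\beta+\gamma e^{ix}$, and assume by symmetry that $|\alpha|\le|\gamma|$. The Fourier coefficients of the nonnegative function $1-|\varphi|^2$ are bounded by its mean $\varepsilon$. Thus $|\alpha\gamma|\le\varepsilon$ and $|\bar\alpha\beta+\bar\beta\gamma|\le\varepsilon$, which give
$$
|\alpha|\le\sqrt\varepsilon,\qquad|\beta\gamma|\le2\sqrt\varepsilon .
$$
If $\varepsilon\le1/4$, then $|\beta|^2+|\gamma|^2\ge1-2\varepsilon\ge1/2$, so $\min(|\beta|,|\gamma|)\le4\sqrt\varepsilon$. Two of the three coefficients therefore have total modulus at most $5\sqrt\varepsilon$. This also holds trivially if $\varepsilon>1/4$. So for some $j\in\{-1,0,1\}$,
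$$
\sum_\nu2^{|\nu-j|}|\hat\varphi(\nu)|\le1+20\sqrt\varepsilon .
$$

These weighted sums are submultiplicative when the centers $j$ are added. By Cauchy–Schwarz, a narrow $P$ has a center $\nu_P$ with $\sum_\nu2^{|\nu-\nu_P|}|\hat P(\nu)|\le e^{20\sqrt{N\mathcal E_0}}=e^{p/2}$. Consequently
$$
\sum_{|\nu-\nu_P|\ge p}|\hat P(\nu)|\le2^{-p}e^{p/2}\le e^{-p/6}.\tag{2}
$$

**Step 3 (wide terms are small on a common arc).** For a wide $P$, the function $q=\sum_k(1-|\varphi_k|^2)$ is nonnegative, has degree at most two and has mean above $\mathcal E_0$. Moreover $|P|\le e^{-q/2}$.

Take $M=4K+1$ equally spaced arcs of half-width $\pi/(2M)$. Points in different arcs satisfy $|\sin((x-x')/2)|\ge1/M$. For points $x_1,\dots,x_5$ in five different arcs, trigonometric interpolation gives
$$
q(x)=\sum_{i=1}^5q(x_i)\prod_{j\ne i}\frac{\sin((x-x_j)/2)}{\sin((x_i-x_j)/2)}\le5M^4\max_iq(x_i).
$$
Thus $q\ge\mathcal E_0/(5M^4)$ throughout all but at most four arcs. There are at most $K$ wide terms, so some arc $I$ satisfies
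$$
|P|\le e^{-\mathcal E_0/(10M^4)}\quad\text{on }I\text{, for every wide }P.\tag{3}
$$

**Step 4 (one test against all terms).** Each $\nu_P$ is at distance less than $2p$ from at most one of the $K+1$ frequencies $4pj$. Choose one of these frequencies, $\omega$, at distance at least $2p$ from every $\nu_P$.

Let $x_0$ be the center of $I$, and let $w$ be $\cos^{2p}((x-x_0)/2)$ normalized to mean one. It has degree $p$ and $|\hat w|\le1$. Since $\binom{2p}p4^{-p}\ge1/(2p+1)$ and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, we have $w\le(2p+1)e^{-p/(2M^2)}$ outside $I$. Define
$$
\mathcal L(h)=\frac1{2\pi}\int_0^{2\pi}h(x)e^{-i\omega x}w(x)\,dx .
$$
Then $\mathcal L(g)=1/(2J)$, so $|\mathcal L(f)|\ge\lambda/(4J)$.

By (2), a narrow term has $|\mathcal L(P)|\le e^{-p/6}$. By (3), a wide term has
$$
|\mathcal L(P)|\le e^{-\mathcal E_0/(10M^4)}+(2p+1)e^{-p/(2M^2)} .
$$
As $p\ge N/(16K)$ and $M\le5K$, both bounds are at most $4p\,e^{-cN/K^6}$. Summing over the terms gives $\lambda\le16JKp\,e^{-cN/K^6}\le4KNe^{-cN/K^6}$. $\square$

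### A.3 Proof of Proposition 3

Extend vectors in $\mathbb R^{N+1}$ by zero outside $\{0,\dots,N\}$. If $\deg h\le N$ and $0\le j,k\le N$, then $Q>2N$ gives $\langle j|C_h|k\rangle=\hat h(k-j)$. Hence
$$
\langle u(x)|C_h|v(x)\rangle=\sum_\omega\hat h(\omega)e^{i\omega x}\sum_ju_jv_{j+\omega}.\tag{4}
$$
Let $\iota$ be the vector with all $N+1$ entries equal to $(N+1)^{-1/2}$. For $u=v=\iota$, the right side of (4) is the Fejér mean $\sigma h$, whose multiplier is $1-|\omega|/(N+1)$. We attain each of the two values in (1).

**Step 1 (the scale $1-D/(N+1)$).** For $|\omega|\le D$,
$$
|\omega|=\frac D2-\frac{4D}{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos(\pi l\omega/D)}{l^2}.
$$
On polynomials of degree at most $D$, the multiplier $|\omega|$ is therefore a combination of translations of total weight $D$. This is the classical Bernstein–Szegő bound, and it gives $\|I-\sigma\|\le D/(N+1)$ in the supremum norm.

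By the Neumann series, $h=(1-\frac D{N+1})\sigma^{-1}g$ satisfies $\|h\|_\infty\le1$. Take $b=\iota$ and $A=C_h$.

**Step 2 (splitting the target).** For the second value, write
$$
g=\sigma g+2\operatorname{Re}h_+,\qquad h_+=\sum_{\omega=1}^D\frac\omega{N+1}\hat g(\omega)e^{i\omega x}.
$$
The function $h_+$ is the convolution of $g$ with the Fejér kernel multiplied by $e^{i(N+1)x}$. Hence $\|h_+\|_\infty\le1$.

**Step 3 (vectors with constant correlation).** Put $\ell=\lfloor(N-D)/2\rfloor+1$ and $B(z)=\ell^{-1}\sum_{j<\ell}z^j$. For $0\le k\le N$, define
$$
u_k=[z^k]\,B(z)(1-z)^{-1/2},\qquad v_k=u_{N-k},\qquad e_k=\max(\ell,k+1)^{-1/2}.
$$
For $0\le\omega\le D$ we have $N-\omega\ge\deg B^2$, so
$$
\sum_ju_jv_{j+\omega}=[z^{N-\omega}]\frac{B(z)^2}{1-z}=B(1)^2=1 .
$$
By (4), $\langle u(x)|C_{h_+}|v(x)\rangle=h_+(x)$.

The coefficients of $(1-z)^{-1/2}$ are $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. Therefore
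$$
0\le u_k\le\frac2\ell\Bigl(\sqrt{k+1}-\sqrt{\max(0,k+1-\ell)}\Bigr)\le2e_k .
$$

**Step 4 (a common state).** Let $w_k=e_k+e_{N-k}$ and $b=w/\|w\|$. The vectors $\iota$, $u/2$ and $v/2$ are bounded entrywise by $w$. For each such vector $a$, let $\Delta_a$ be the diagonal contraction with entries $a_k/w_k$ for $k\le N$ and zero otherwise. Set
$$
A_0=\tfrac19\Delta_\iota C_g\Delta_\iota+\tfrac89\Delta_{u/2}C_{h_+}\Delta_{v/2}.
$$
Then
$$
\operatorname{Re}\langle b(x)|A_0|b(x)\rangle=\frac{\sigma g+2\operatorname{Re}h_+}{9\|w\|^2}=\frac{g}{9\|w\|^2}.
$$
Since $\ell\ge(N+1-D)/2$,
$$
9\|w\|^2\le36\|e\|^2\le36\Bigl(1+\ln\frac{N+1}\ell\Bigr)\le36(\Lambda+\ln2)\le64\Lambda .
$$
Take $A=\frac{9\|w\|^2}{64\Lambda}A_0$. $\square$

### A.4 Proof of Lemma 1

Run step $i$ of sweep $t$ in time slot $i+3t$. Distinct steps in one slot have indices differing by at least three, so they act on disjoint qubits. If step $i$ of sweep $t$ shares a qubit with step $i'$ of a later sweep $t'$, then $i'\ge i-2$ and hence $i'+3t'>i+3t$. The order of all overlapping steps is thus preserved. There are $O(L+T)$ slots of $O(1)$ rounds each. $\square$

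### A.5 Proof of Proposition 4

**Step 1 (partitioning the tree).** Take a breadth-first spanning tree from $n$. Its diameter is at most $2r$. Put $M=C_0m$, and let the *hub* be a deepest vertex with at least $M$ proper descendants. The subtree of each of its children has at most $M$ vertices. Some union $\mathcal R$ of these subtrees therefore has $M\le|\mathcal R|<2M$.

The logical qubits are those of $\mathcal R$ and the hub. The remaining vertices form the *body* $\mathcal B$. Root the tree at the hub. Assign a vertex at distance $d$ from the hub to layer $-d$ if it is in $\mathcal R$, and to layer $d$ otherwise. There are $O(r+m)$ layers. Fix a breadth-first order of $\mathcal B$, so that ancestors precede descendants.

**Step 2 (programs, and part (a)).** A *broadcast* of a logical qubit is a sweep through layers $0,1,2,\dots$, executed while that qubit sits at the hub. A *program* is a list of $O(m)$ instructions, each a broadcast or a one- or two-qubit gate on logical qubits.

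We execute a program while tracking the current position of every logical qubit. One sweep brings any logical qubit to the hub by swapping it with successive parents. This prepares a broadcast or a single-qubit gate. For a two-qubit gate, a second sweep brings the other operand to layer $-1$ without touching the hub, and then applies the gate. At the end, run all routing swaps in reverse, omitting the instructions, to restore the positions.

By Lemma 1, a program takes $O(r+m)$ rounds. It uses $O(m^2)=O(N)$ two-qubit gates apart from those in its broadcasts. Its inverse has the same cost. This proves (a).

The same argument implements any permutation of the qubits of an $O(m)$-vertex subtree in $O(m)$ rounds and $O(m^2)$ gates, since the permutation is a product of $O(m)$ transpositions.

**Step 3 (relays that accumulate bits).** For (b), let the unitary act on $q=m+O(1)$ qubits, padding so that $q\ge m$. Put
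$$
p=\lfloor\log_2(N/m)\rfloor,\qquad T=2^{q-p}=O(m).
$$
Write the unitary as $|a,j\rangle\mapsto e^{i\theta(a,j)}|a,j\rangle$, with $a\in\mathbb F_2^p$ and $0\le j<T$. It suffices to check the construction on these basis states.

Take the first $2^{p+1}\le2N/m$ body vertices, which exist for large $N$, and split them by the parity of their layer. One class has at least $2^p$ vertices, and we call its members *workers*. The other class and the hub are *relays*. The parent of every worker is a relay. Label $2^p$ workers by the vectors $\alpha\in\mathbb F_2^p$.

A *pulse* is the following broadcast. In step $i\ge1$, every relay in layer $i$ adds to its own bit, modulo two, the bit of its nearest proper relay ancestor. For $i=1$ this is one CNOT layer. Otherwise a worker lies between the two relays. We then apply CNOTs from the workers in layer $i-1$ to their relay children, apply CNOTs to those workers from their parents, and repeat both layers. This performs the addition and restores the workers, whatever they hold. A pulse has $O(N/m)$ gates.

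Start with all body relays at zero, and send pulses with hub bits $s_0,s_1,\dots$. Let $y_v(t)$ be the bit of relay $v$ after its update in pulse $t$, with $y_{\rm hub}(t)=s_t$. If $v'$ is the nearest proper relay ancestor of $v$, then $y_v(t)=\bigoplus_{t'\le t}y_{v'}(t')$. By induction on the layer,
$$
y_v(t)=s_t\oplus\bigl(\text{a fixed }\mathbb F_2\text{-linear combination of }s_0,\dots,s_{t-1}\bigr).\tag{5}
$$
When layer $i$ consists of workers, step $i$ is free for one round of gates between these workers and their parents, which at that moment hold $y_v(t)$.

**Step 4 (loading parities).** Send the $p$ bits of $a$ as pulses. By (5), for each relay $v$ the values $y_v(0),\dots,y_v(p-1)$ form a basis of the linear forms in $a$. Worker $\alpha$ can therefore acquire $\alpha\cdot a$ by receiving a CNOT from its parent during a suitable subset of the pulses.

Next run the inverse of this program with those extra CNOTs omitted. Relay values do not depend on worker values, and plain pulses leave the workers unchanged. So the body relays return to zero, and worker $\alpha$ keeps $\alpha\cdot a$.

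**Step 5 (phases, and part (b)).** Now send the pulses $s_t=\mathbf 1[j=t]$ for $t=0,\dots,T-1$. These bits can be produced in turn, and erased, by $O(T)$ logical gates with $O(\log T)$ work qubits. To do so, traverse the binary prefixes of $t$ depth first, keeping one bit per prefix length that records whether $j$ has the current prefix. Each move takes one Toffoli gate and $O(1)$ NOT gates. This is the unary iteration of Babbush et al. (2018).

By (5), $y_v(t)$ equals $1$ when $j=t$ and $0$ when $j>t$. Thus, for each relay $v$, the $T$ functions $j\mapsto y_v(t)\in\{0,1\}$ form a triangular basis *over $\mathbb R$* of all real functions of $j$. Let $v(\alpha)$ be the parent of worker $\alpha$. Expanding first in Walsh functions of $a$, and then in these bases, gives real numbers $\gamma_{\alpha,t}$ with
$$
\theta(a,j)=\sum_\alpha\sum_{t<T}\gamma_{\alpha,t}\,(-1)^{\alpha\cdot a}\,y_{v(\alpha)}(t).
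$$

During pulse $t$, apply $\exp(i\gamma_{\alpha,t}|1\rangle\langle1|_{v(\alpha)}\otimes Z_\alpha)$ for every $\alpha$. The accumulated phase is $e^{i\theta(a,j)}$. Undo this program without the phase gates, and then undo Step 4.

In total we have used $O(1)$ programs, each with $O(m)$ pulses of $O(N/m)$ gates. Only the angles $\gamma_{\alpha,t}$ depend on $\theta$. This proves (b).

**Step 6 (part (c)).** The standard Fourier circuit processes the qubits in order. Each receives a Hadamard gate and then a controlled phase with every later qubit. Processing the first qubit and performing the final bit reversal are covered by (a), which leaves $m+1$ qubits. For these we adapt the linear-depth circuit on a path (Fowler et al., 2004) to a path with attached leaves.

Starting at the hub $v_1$, repeatedly pass to a child with the largest subtree. If $v_i$ has $d_i\ge1$ children and subtree size $N_i$, then $N_i\le1+d_iN_{i+1}\le2^{d_i}N_{i+1}$. Hence $\sum_id_i\ge\log_2N\ge m$. The hub and the children of the path vertices thus number at least $m+1$.

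Keep the $m+1$ of them nearest the hub. They form an initial part of the path with attached leaves. Call $v_i$ together with its attached leaves *column $i$*. These vertices and $\mathcal R$ form a subtree of size $O(m)$, so Step 2 can move the qubits into the columns in any order and afterwards restore all positions.

Repeat the following operation $m+1$ times.

1. In the first column containing an unprocessed qubit, swap one such qubit onto the path and apply a Hadamard gate. It now counts as processed.
2. While it sits at $v_i$, apply in one round its controlled phases with the unprocessed qubits at the leaves of column $i$ and at $v_{i+1}$.
3. Swap it to $v_{i+1}$ and return to item 2, stopping after the last column.

It meets every other unprocessed qubit exactly once. The processing order depends only on the initial positions, so we choose those positions to match the order of the Fourier circuit. Each repetition is a sweep through the columns. By Lemma 1, the total cost is $O(m)$ rounds and $O(m^2)$ gates.

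**Step 7 (part (d)).** We copy each index bit into a cat state, as in parallel phase estimation (Giovannetti et al., 2006). Put $w_i=2^i$ for $i<m$, and $w_m=N-2^m+1\in[1,2^m]$. Then $\sum_iw_i=N$.

Given $0\le k\le N$, let $y_m$ be bit $m$ of $k$, and let $y_0,\dots,y_{m-1}$ be the binary digits of $k-w_my_m\in[0,2^m)$. Then $k=\sum_iw_iy_i$. The map $k\mapsto y$ is a controlled subtraction of a constant modulo $2^m$. Ripple-carry addition performs it with $O(m)$ gates and work qubits (Cuccaro et al., 2004). Enlarging $C_0$ provides these work qubits. It remains to make $w_i$ qubits hold $y_i$, for each $i$.

Choose integers $0\le n_i\le w_i-1$ with $\sum_in_i=|\mathcal B|$, which is possible because $|\mathcal B|\le N-m-1$. Cut the breadth-first order of $\mathcal B$ into consecutive blocks $B_0,\dots,B_m$ of these sizes. Let $J_i$ consist of $B_i$ and its ancestors in $\mathcal B$. Then
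$$
J_i\subseteq B_0\cup\dots\cup B_i,\qquad|J_i|\le2^{i+1}.
$$

Broadcast $y_m,y_{m-1},\dots,y_0$ in this order. Step $d$ of the broadcast of $y_i$ has two CNOT layers. First, each vertex of $J_i$ in layer $d$ receives a CNOT from its parent. Second, each vertex of $J_i\setminus B_i$ in layer $d-1$ receives a CNOT from one of its children in $J_i$. Such a child exists by the definition of $J_i$.

If $J_i$ starts at zero, this writes $y_i$ on $B_i$ and resets $J_i\setminus B_i$. It does start at zero, because earlier broadcasts leave bits only on $B_{i+1},\dots,B_m$. The broadcasts use at most $2\sum_i|J_i|=O(N)$ gates.

Finally, $\sum_i(w_i-n_i)=|\mathcal R|+1$. So $O(m)$ logical CNOTs fill the remaining logical qubits with the missing copies. All of this is one program, and the resulting state has Hamming weight $k$. $\square$

### A.6 Proof of Theorem 1 and Corollary 1

Assume first that $N$ is large, and take $C_0$ large enough for the work qubits used below.

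**Step 1 (available operators).** Adjoin $O(1)$ logical flag qubits to the index register. Call a unitary on the index and flags *cheap* if it is a product of $O(1)$ unitaries of the following kinds:

- circuits of $O(m)$ gates that return their work qubits to zero;
- diagonal unitaries $\Delta$;
- unitaries $F\Delta F^\dagger$.

By Proposition 4, a cheap unitary costs $O(N)$ gates and $O(r+\log N)$ rounds. Each kind is closed under inversion and under adding a control flag. For the third kind, only $\Delta$ needs the control.

Call an operator on the index register *available* if it equals $\langle0|V|0\rangle$ for a cheap $V$, where $|0\rangle$ is the zero state of the flags. Products and convex combinations of $O(1)$ available operators are available. Products use separate flags, and convex combinations use controlled unitaries with a selector flag (see Gilyén et al., 2019).

Every complex number of modulus at most one is the average of two unimodular numbers. Hence all diagonal contractions are available, and so is $C_h$ when $\|h\|_\infty\le1$. The operator $A$ of Proposition 3 is therefore available.

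**Step 2 (preparing $b$).** We first find an available operator that maps $|0\rangle$ to $\eta|b(0)\rangle$ with $\eta\ge1/4$. For $b=\iota$, apply Hadamard gates to the lowest $m+1$ bits and project onto $k\le N$.

For $b=w/\|w\|$, use the notation of A.3. For $0\le k<2^{m+1}$ put $e'_k=\max(\ell,k^\flat)^{-1/2}$, where $k^\flat$ is the largest power of two not exceeding $k$ and $0^\flat=0$. Then $e_k\le e'_k$ and $(e_k')^2\le2/\max(\ell,k+1)$. The last bound is nonincreasing in $k$ and $2^{m+1}\le2(N+1)$, so $\|e'\|\le2\|e\|$.

The entry $e'_k$ depends only on the position of the leading one of $k$. We can therefore prepare $e'/\|e'\|$ with $O(m)$ gates, working down from the highest bit. Apply a Hadamard gate if a higher bit is one, and otherwise the rotation that gives the required conditional probability. The running ORs of the higher bits are computed along the way and erased at the end.

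Next apply the diagonal contraction that sends $e'$ to $e$. Then apply the average of the identity and the permutation $k\mapsto N-k\bmod Q$, which is a bitwise complement followed by addition of a constant. The result is $w/(2\|e'\|)$, whose norm is at least $1/4$.

In either case, multiply by a scalar to make $\eta=\sin(\pi/14)<1/4$. Amplitude amplification turns a success amplitude $\sin\vartheta$ into $\sin((2t+1)\vartheta)$ after $t$ iterations (Brassard et al., 2002), and its two reflections are diagonal. Three iterations give a cheap unitary that prepares $|b(0)\rangle$ exactly, with all flags at zero.

**Step 3 (assembling the circuit).** Let $W_R$ be this preparation followed by $E$, and begin $W_L$ with $E^\dagger$. By Proposition 4(d), the state is then $|b(x)\rangle$ with all other qubits at zero.

Choose a cheap $V$ with $\langle0|V|0\rangle=A$. Apply $V$ controlled on a fresh flag in $|+\rangle$, and then apply a Hadamard gate to that flag. Its $Z$ expectation is
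$$
\operatorname{Re}\langle b(x)|A|b(x)\rangle=\lambda_{N,D}\,g(x).
$$
At most $2r$ swaps move this flag to $n$.

**Step 4 (fixed $CZ$ gates).** The target enters only through entries of diagonal unitaries, so the gate positions do not depend on it. Every entangler lies on the rooted spanning tree. Split its edges by the parity of the depth of the parent. Within each class, implement every coupling as a CNOT from parent to child, an $R_Z$ rotation of the child and a second CNOT. Controls and targets are disjoint within a class, and each target has one control. Each round thus becomes at most four $CZ$ rounds, with twice as many two-qubit gates.

**Step 5 (bounded $N$).** Let $N\ge3$ lie below the absolute threshold needed above. Let $H$ be the compression of $(A+A^\dagger)/2$ to the indices $0,\dots,N$. The matrix
$$
\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}
$$
is a traceless Hermitian unitary of dimension $2(N+1)\le2^N$. Pad it to dimension $2^N$ with equally many diagonal entries $1$ and $-1$. Identify its first $N+1$ basis vectors with bit strings of weights $0,\dots,N$.

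The result has the spectrum of $Z_n$, so it equals $W_L^\dagger Z_nW_L$ for some unitary $W_L$. Let $W_R$ prepare $b$ on those bit strings. All unitaries on a bounded number of connected qubits can be realized by one $CZ$ layout of bounded size (Barenco et al., 1995, with swaps for routing). This completes the proof of Theorem 1.

**Proof of Corollary 1.** The map from rotation angles to the $2N+1$ real coefficients is real analytic. By Theorem 1, its image contains a neighborhood of the origin. So no $c_\omega$ vanishes identically, and by Sard's theorem some Jacobian minor of order $2N+1$ does not vanish identically. A nonzero real analytic function vanishes only on a null set. $\square$

### A.7 Proof of Proposition 5

**Proof of (a).** Conjugate $Z_n$ backwards through $W_L$. Local gates do not enlarge its support. The couplings in a round commute, so a round adds only vertices joined to the current support by a nonzero coupling, and each added vertex uses its own gate. An observable supported on $s$ qubits has no frequency above $s$. Both claims follow.

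**Proof of (b).** Since $\lambda\le1$, we may assume that $\Lambda$ is large, and in particular that $D\ge N/2$.

**Step 1 (a bound for every circuit).** Let $\psi=W_R|0^N\rangle$ and $O=W_L^\dagger Z_nW_L$, and let $\Pi_j$ project onto Hamming weight $j$. Define
$$
\Phi(t)=\sum_\omega c_\omega t^{N-\omega}=\sum_{j,k}t^jt^{N-k}\langle\psi|\Pi_jO\Pi_k|\psi\rangle .
$$
Fix $0<t_0<\dots<t_s<1$. For independent uniform $\xi,\xi'\in[0,1]$, put
$$
P_l=\sum_{j:\,t_l^j\ge\xi}\Pi_j,\qquad P'_l=\sum_{k:\,t_l^{N-k}\ge\xi'}\Pi_k .
$$
These are increasing families of projections, and $\Phi(t_l)=\mathbb E\langle\psi|P_lOP'_l|\psi\rangle$. For unimodular numbers $\epsilon_l$,
$$
\sum_{l=1}^s\epsilon_l(P_lOP'_l-P_{l-1}OP'_{l-1})=\sum_l\epsilon_l(P_l-P_{l-1})OP'_l+\sum_l\epsilon_lP_{l-1}O(P'_l-P'_{l-1}).
$$

Each sum on the right is a triangular part of a contraction with $s+1$ block rows and columns. Repeated halving splits such a triangle into at most $1+\lceil\log_2(s+1)\rceil$ families of rectangles. The rectangles in one family have disjoint rows and disjoint columns, so each family has norm at most one. Choosing the $\epsilon_l$ suitably gives
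$$
\sum_{l=1}^s|\Phi(t_l)-\Phi(t_{l-1})|\le2+2\lceil\log_2(s+1)\rceil.\tag{6}
$$

**Step 2 (an oscillating target).** The function $H(z)=e^{-\pi/2}(1-z)^i=\sum_\mu H_\mu z^\mu$ is bounded by one on the unit disk. For $\mu\ge1$, the binomial formula gives
$$
|H_\mu|\le\frac{e^{-\pi/2}}{\mu}\prod_{j\ge1}(1+j^{-2})^{1/2}\le\frac1\mu .
$$
Its Fejér mean $P(z)=\sum_{\mu<D}(1-\mu/D)H_\mu z^\mu$ is also bounded by one. For $t=1-\delta\in(0,1)$, it satisfies $|P(t)-H(t)|\le1/(D\delta)$.

Take $g(x)=\operatorname{Re}(e^{iDx}P(e^{-ix}))\in\mathcal T_D$. If $f=\lambda g$, then
$$
2\Phi(t)/\lambda=t^{N-D}P(t)+t^N\cdot t^D\overline{P(1/t)} .
$$
By the maximum principle for the reversed polynomial, the last term has modulus at most $t^N\le1/(D\delta)$. Therefore
$$
|2\Phi(t)/\lambda-H(t)|\le(N-D)\delta+\frac2{D\delta}\le\frac1{10}\qquad\text{for }\ \frac{40}D\le\delta\le\frac1{20(N-D+1)} .
$$

This interval contains $\Lambda/\pi+O(1)$ consecutive values $\delta=e^{-\pi l}$. At these values $H(t)=(-1)^le^{-\pi/2}$, and $e^{-\pi/2}>1/5$. Consecutive values of $\Phi$ therefore differ by at least $\lambda/10$. Now (6) gives $\lambda\Lambda=O(\ln(1+\Lambda))$. $\square$

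## B Limitations

The results concern exact representation with one scalar input and ideal gates. They give no guarantee about gradient training or noise, and no experiments are reported. The constants are not optimized, so the separation in Proposition 2 is asymptotic and says nothing about the 14-qubit experiments of Oh et al. The round bound is proved optimal for bounded-degree graphs and stars, but not for every graph of unbounded degree. When $D/N\to1$, a factor $O(\log\log N)$ remains between the scale (1) and the upper bound of Proposition 5(b).
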